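\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,enumerate}
\usepackage{fullpage}

\newcommand{\dX}{\mathbb X}
\newcommand{\dR}{\mathbb R}
\newcommand{\dE}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\dH}{\mathrm H}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tmix}{\mathrm{t}_{\textsc{mix}}}
\newcommand{\dtv}{\mathrm{d}_{\textsc{tv}}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Hyper-contractivity at the spectral-gap rate\\ for high-temperature spin systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(P_t)_{t\ge0}$ be the Glauber dynamics of a finite spin system with no hard constraints and sufficiently weak interactions, on an arbitrary graph, and let $\lambda$ be its spectral gap. We prove that the first time at which $\|P_t\|_{p\to q}\le 1$ is $\frac1{2\lambda}\log\frac{q-1}{p-1}+O(1)$, uniformly in the exponents, the graph and the number $n$ of sites. Thus Nelson's Gaussian formula holds up to a bounded delay, even when the log-Sobolev constant is much smaller than $\lambda$. It follows that relative entropy contracts by a factor $Ce^{-2\lambda t}$, with the optimal rate and a dimension-free prefactor. If the system is moreover vertex-transitive, we show that its mixing time is $\frac{\log n}{2\lambda}+O(1)$. No monotonicity or volume-growth assumption is used.
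\end{abstract}

\section{Introduction}

\paragraph{Spin systems.} Let $V$ be a set of $n$ sites, $S$ a finite set of at least two spin values, and $\dX:=S^V$. We study probability measures of the form
\[
\pi(x)\ \propto\ e^{\Psi(x)}\prod_{i\in V}m_i(x_i),
\]
where $\Psi\colon\dX\to\dR$ is the interaction and each $m_i$ is a probability vector on $S$ whose entries are at least $b>0$. To measure the size per site of a function $u\colon\dX\to\dR$, we use the seminorms
\[
N_\gamma(u)\ :=\ \inf\Big\{\max_{i\in V}\sum_{A\ni i}\gamma^{|A|}\|u_A\|_\infty\ \colon\ u=\sum_{A\subseteq V}u_A\Big\},\qquad\gamma\ge1,
\]
where $u_A$ may only depend on the spins in $A$. For instance, the Potts interaction $\Psi(x)=J\sum_{\{i,j\}\in E}{\bf 1}_{x_i=x_j}$ on a graph $(V,E)$ of maximum degree $\Delta$ has $N_\gamma(\Psi)\le\gamma^2|J|\Delta$.

\paragraph{Glauber dynamics.} A \emph{move} is a pair $\alpha=(i,a)\in V\times S$. We write $x^\alpha$ for the configuration obtained from $x$ by setting the spin at $i$ to $a$, and $\nabla_\alpha f(x):=f(x^\alpha)-f(x)$. The Glauber dynamics is the reversible semi-group $P_t=e^{tL}$ generated by
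\[
Lf\ :=\ \sum_\alpha c_\alpha\nabla_\alpha f,\qquad c_{i,a}(x)\ :=\ \frac{\pi(x^{i,a})}{\sum_{a'\in S}\pi(x^{i,a'})}.
\]
Its heat kernel is the symmetric function $p_t(x,y):=P_t(x,y)/\pi(y)$. Its \emph{spectral gap} $\lambda$ is the smallest non-zero eigenvalue of $-L$. The gap describes the relaxation of infinitesimal perturbations of $\pi$. We ask whether it also governs relaxation far from equilibrium, uniformly in $n$.

\paragraph{Hyper-contractivity.} For $1<p<q<\infty$, and with norms taken under $\pi$, define
\[
\tau(p,q)\ :=\ \min\left\{t\ge0\colon\ \|P_tf\|_q\le\|f\|_p\textrm{ for all }f\right\}.
\]
Let $\beta$ be the log-Sobolev constant. It is classical \cite{Gross,DSC} that
\begin{equation}\label{classical}
\frac1{2\lambda}\log\frac{q-1}{p-1}\ \le\ \tau(p,q)\ \le\ \frac1{4\beta}\log\frac{q-1}{p-1},
\end{equation}
and that $1/(4\beta)$ is the smallest factor for which the upper bound holds for all $p<q$. The lower bound comes from testing $f=1+\varepsilon\phi$, with $L\phi=-\lambda\phi$ and $\varepsilon\to0$. It is attained by the Ornstein--Uhlenbeck semi-group (Nelson \cite{Nelson}) and by the unbiased hypercube (Bonami \cite{Bonami}, Beckner \cite{Beckner}). In general the two sides of (\ref{classical}) differ. For independent uniform spins with $k\ge3$ values, one has $\lambda=1$ but $\beta=(1-2/k)/\log(k-1)<1/2$, see \cite{DSC}.

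\paragraph{Entropy contraction and mixing.} With $\dH(\mu\,|\,\pi):=\sum_x\mu(x)\log\frac{\mu(x)}{\pi(x)}$, set
\[
\theta(t):=\sup_{\mu\ne\pi}\frac{\dH(\mu P_t\,|\,\pi)}{\dH(\mu\,|\,\pi)},\qquad
\tmix(\varepsilon):=\min\Big\{t\ge0\colon\max_{x}\dtv(P_t(x,\cdot),\pi)\le\varepsilon\Big\}.
\]
Salez \cite{Salez} showed that any measure-preserving kernel with $\|T\|_{p\to q}\le1$ contracts relative entropy by the factor $p/q$ (see also Ahlswede and G\'acs \cite{AG} for finite alphabets). In our notation,
\begin{equation}\label{salez}
t\ge\tau(p,q)\quad\Longrightarrow\quad\theta(t)\le p/q.
\end{equation}
He pointed out that this fixed-time statement could improve on the log-Sobolev route, since $P_t$ may regularize much better at large times than its behavior at $t=0$ suggests. To use it in this way, one needs to know the actual value of $\tau(p,q)$ in high dimension.

\section{Results and discussion}

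We determine $\tau(p,q)$ up to an additive constant for all weakly interacting systems. Our standing assumption is
\begin{equation}\label{HT}
N_{12}(\Psi)\ \le\ \varepsilon_\star\, b^2,
\end{equation}
where $\varepsilon_\star>0$ is a universal constant fixed in the proofs. The letters $C,c$ denote positive constants which \emph{depend only on $b$} and may change from line to line.

\begin{theorem}[Main result]\label{th:main}
Under (\ref{HT}), for all $1<p<q<\infty$,
\[
\frac1{2\lambda}\log\frac{q-1}{p-1}\ \le\ \tau(p,q)\ \le\ \frac1{2\lambda}\log\frac{q-1}{p-1}+C.
\]
\end{theorem}

The interactions may have arbitrary signs and may involve any number of spins. The graph may be an expander or have unbounded degrees. Together with (\ref{salez}), the theorem identifies the entropy contraction coefficient at all times, up to a constant factor.

\begin{corollary}[Entropy decay]\label{co:entropy}
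Under (\ref{HT}), for all $t\ge0$ and $x\in\dX$,
\[
e^{-2\lambda t}\le\theta(t)\le Ce^{-2\lambda t}\qquad\textrm{and}\qquad
\dH(P_t(x,\cdot)\,|\,\pi)\le\log\|p_t(x,\cdot)\|_2^2\le Cne^{-2\lambda t}.
\]
In particular, $\tmix(\varepsilon)\le\frac1{2\lambda}\log\frac{n}{\varepsilon^2}+C$ for all $\varepsilon\in(0,1)$.
\end{corollary}

Call the system \emph{transitive} if $\pi$ is invariant under a group of permutations of the sites which acts transitively on $V$. For such systems, the last bound is sharp.

\begin{theorem}[Location of the cutoff]\label{th:cutoff}
If (\ref{HT}) holds and the system is transitive, then there is $x\in\dX$ such that for all $t\ge0$,
\[
\dH(P_t(x,\cdot)\,|\,\pi)\ \ge\ cne^{-2\lambda t},\qquad
\dtv(P_t(x,\cdot),\pi)\ \ge\ 1-2\exp\left(-cne^{-2\lambda t}\right).
\]
Consequently, $\big|\tmix(\varepsilon)-\frac{\log n}{2\lambda}\big|$ is bounded in terms of $b$ and $\varepsilon\in(0,1)$ only. The same holds for the worst-case mixing times in relative entropy and in $L^2(\pi)$.
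\end{theorem}

Let us compare these statements with earlier work. Dimension-free log-Sobolev and entropy inequalities for spin systems are known under assumptions much weaker than (\ref{HT}), see for example \cite{SZ,Marton,CLV,CMS}. They give $\tau(p,q)$ and the rate of entropy decay up to a \emph{multiplicative} constant. By the example following (\ref{classical}), even the exact value of $\beta$ would not remove this loss in (\ref{classical}), and the delay $C$ in Theorem \ref{th:main} cannot be omitted. Already on three states, the lower bound in (\ref{classical}) can be attained for some exponents and not for others \cite{Cao}. For a fixed finite chain, it is elementary that $\theta(t)\le 2e^{-2\lambda t}/\min\pi$, but this prefactor is exponentially large in $n$. To our knowledge, the rate $2\lambda$ with a bounded prefactor was not known for general weakly interacting spins.

Sharp mixing times have been obtained by other means. Lubetzky and Sly located the cutoff of the Ising model on tori in terms of the infinite-volume gap, with a window $O(\log\log n)$ \cite{LS13}, and then treated more general models on graphs of sub-exponential growth \cite{LS14}. For the Ising model, information percolation gives a bounded window, on tori up to the critical point \cite{LS16} and on all bounded-degree graphs at high enough temperature \cite{LS17}. Sly and Yang \cite{SY} recently extended that method to a non-monotone system, the ferromagnetic Potts model on tori at high enough temperature, and determined its mixing time up to $O(1)$. Pedrotti and Salez \cite{PS} proved that uniformly positive Bakry--\'Emery curvature implies a bounded window, but their argument does not locate it. Several of these works reach lower temperatures than (\ref{HT}). The contribution of Theorem \ref{th:cutoff} is a single formula, accurate up to $O(1)$, for every transitive system satisfying (\ref{HT}). It applies for example to ferromagnetic and anti-ferromagnetic Potts models on arbitrary Cayley graphs.

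The proof of Theorem \ref{th:main} never computes $\lambda$. We first show that $\log p_t(x,\cdot)$ is a weak interaction whose size per site decays at \emph{some} exponential rate. We then show that an extra interaction of size $\varepsilon$ per site lowers the Poincar\'e constant by at most $O(\varepsilon)$, although it may change probabilities by a factor exponential in $\varepsilon n$. Along a bridge of the dynamics these errors are integrable in time, so the two ends of the bridge decorrelate at rate $\lambda$. This bounds the mixed second derivative of the heat kernel by $Ce^{-\lambda t}$ in operator norm, as in Mehler's formula, and hyper-contractivity follows.

\begin{remark}[Lower temperatures]
Theorem \ref{th:main} is not a consequence of a uniform log-Sobolev inequality for general chains. Take the generator $L$ of independent unbiased bits, and let $\widetilde Lf:=Lf+\pi(f)-f$. This doubles the gap and does not decrease $\beta$. However, $\widetilde P_tf\ge e^{-t}P_tf$ for $f\ge0$, and $\|P_t\|_{p\to q}$ grows exponentially in $n$ when $t<\frac12\log\frac{q-1}{p-1}$. So the limit of $\tau(p,q)$ as $n\to\infty$ is unchanged. For Glauber dynamics, our assumption (\ref{HT}) is perturbative, and we do not know whether it can be replaced by Dobrushin's condition. The main obstacle is Proposition \ref{pr:flat}(b) below.
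\end{remark}

\section{Proof of the main theorem}

Set $\omega:=N_{12}(\Psi)$ and $\kappa:=b/2$, and note that $2\le|S|\le1/b$. The letter $K$ denotes universal constants. We write $\Ent_\mu(f):=\mu(f\log f)-\mu(f)\log\mu(f)$ and
\[
|\nabla f|^2:=\sum_\alpha(\nabla_\alpha f)^2,\qquad \Gamma f:=\frac12\sum_\alpha c_\alpha(\nabla_\alpha f)^2.
\]
Thus $\lambda$ is the best constant in $\lambda\Var_\pi(f)\le\pi(\Gamma f)$. Testing a function of a single spin shows that $\lambda\le1$. We will often use the entropy inequality
\begin{equation}\label{DV}
\nu(g)\ \le\ \dH(\nu\,|\,\mu)+\log\mu(e^g).
\end{equation}

\subsection{Preliminaries}

For $i\ne j$, let $D_{ij}(u):=\max_{a,a'}\|\nabla_{i,a}\nabla_{j,a'}u\|_\infty$, which is symmetric in $i,j$. Since $2\le 2^k$ and $4(k-1)\le2^k$ for all integers $k\ge1$, we have
\begin{equation}\label{derivatives}
\|\nabla_\alpha u\|_\infty\le N_2(u),\qquad\sum_{j\ne i}D_{ij}(u)\le N_2(u).
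\end{equation}

We need the following theorem of Marton \cite{Marton}, in the form stated in \cite[Theorem 1.2]{Sinulis}. Let $\mu$ be a fully supported law on $\dX$ whose single-site conditional probabilities are at least $a_1>0$. Suppose that changing the spin at $j$ moves the conditional law at $i$ by at most $J_{ij}$ in total variation, where $J_{ii}=0$ and $\|J\|_{2\to2}\le1-a_2<1$. Then
\begin{equation}\label{marton}
\Ent_\mu(f)\ \le\ \frac{2}{a_1a_2^2}\sum_{i\in V}\mu\left(\Ent_i(f)\right)\qquad\textrm{for all }f\ge0,
\end{equation}
where $\Ent_i$ is the entropy under the conditional law at $i$.

\begin{lemma}\label{lm:lsi}
Suppose that $\omega\le1/8$, and let $\mu=F\pi$ be a probability measure with $F>0$ and $N_2(\log F)\le1/8$. Then its single-site conditional probabilities are at least $b/2$, and for all $g\colon\dX\to\dR$,
\begin{align}
\Ent_\mu(e^g)&\ \le\ C\mu\left(|\nabla g|^2e^g\right),\label{LSI}\\
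\log\mu\big(e^{g-\mu(g)}\big)&\ \le\ C\max|\nabla g|^2.\label{herbst}
\end{align}
\end{lemma}

\begin{proof}
Let $U:=\Psi+\log F$, so that $N_2(U)\le1/4$. The conditional probability of the value $a$ at site $j$ is
\begin{equation}\label{rates}
\frac{m_j(a)e^{\nabla_{j,a}U}}{\sum_{a'}m_j(a')e^{\nabla_{j,a'}U}}.
\end{equation}
By (\ref{derivatives}), this is at least $be^{-1/2}\ge b/2$. Its logarithm varies by at most $2D_{ij}(U)$ when the spin at $i\ne j$ changes. Hence (\ref{marton}) applies with $J_{ij}=2D_{ij}(U)$, $a_1=b/2$ and $a_2=1/2$. For any law $\nu$ on $S$,
\[
\Ent_\nu(e^g)\ \le\ \Cov_\nu(g,e^g)\ \le\ \sum_{a,a'}\nu(a)e^{g(a)}\left(g(a)-g(a')\right)^2.
\]
This gives (\ref{LSI}). Finally, (\ref{LSI}) applied to $sg$ bounds the derivative of $s\mapsto s^{-1}\log\mu(e^{sg})$ by $C\max|\nabla g|^2$. Integrating over $(0,1]$ gives (\ref{herbst}); this is Herbst's argument.
\end{proof}

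The case $F=1$ of this proof also shows that
\begin{equation}\label{ratebounds}
c_\alpha\ge b/2,\qquad|\nabla_{i,a}c_{j,a'}|\le2D_{ij}(\Psi)\quad(i\ne j).
\end{equation}

\subsection{The heat kernel becomes flat}

Gibbsian properties of time-evolved measures have been studied on lattices by space-time cluster expansions, see \cite{EFHR}. We need a quantitative statement on arbitrary geometries, which we derive from a differential inequality.

\begin{proposition}\label{pr:flat}
If the universal constant $\varepsilon_\star$ is small enough, there is $\varepsilon_0\in(0,1/8]$, depending only on $b$, such that the following hold.
\begin{enumerate}[(a)]
\item If $F>0$ and $N_5(\log F)\le\varepsilon_0$, then $N_2(\log P_tF)\le e^{-\kappa t}N_5(\log F)$ for all $t\ge0$.
\item For all $y\in\dX$ and $t\ge1$, we have $N_5(\log p_t(\cdot,y))\le Ce^{-\kappa t}$.
\end{enumerate}
\end{proposition}

\begin{proof}
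\emph{Step 1: norms.} Fix $y\in\dX$ and $\gamma\in\{2,5\}$. Say that a function has \emph{type} $A\subseteq V$ if it depends only on the spins in $A$ and vanishes whenever $x_i=y_i$ for some $i\in A$. Every $f$ decomposes uniquely as $\sum_Af^A$ with $f^A$ of type $A$, namely
\[
f^A(x)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}f(x_B,y_{V\setminus B}).
\]
Define
\[
[f]:=\sum_A\gamma^{|A|}\|f^A\|_\infty,\qquad [f]_i:=\sum_{A\ni i}\gamma^{|A|}\|f^A\|_\infty,\qquad [f]_i^+:=\sum_{A\ni i}|A|\gamma^{|A|}\|f^A\|_\infty,
\]
and $[f]_\star:=\max_i[f]_i$. A product of functions of types $A$ and $B$ has type $A\cup B$, so
\begin{equation}\label{algebra}
[fg]\le[f][g],\qquad[fg]_i\le[f]_i[g]+[f][g]_i.
\end{equation}
In particular $[f^k]_i\le k[f]^{k-1}[f]_i$, which lets us estimate power series. The function $\nabla_{j,a}f^A$ vanishes if $j\notin A$. Otherwise, it is the difference of two functions of types $A\setminus\{j\}$ and $A$, both bounded by $\|f^A\|_\infty$. Therefore
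\begin{equation}\label{gradnorm}
[\nabla_{j,a}f]\le2[f]_j,\qquad\sum_j\max_a\,[\nabla_{j,a}f]_i\le2[f]_i^+.
\end{equation}
If $u$ depends only on the spins in $A$, then $u^B=0$ unless $B\subseteq A$, and $\|u^B\|_\infty\le2^{|B|}\|u\|_\infty$. Since $\sum_{B\subseteq A}(2\gamma)^{|B|}=(2\gamma+1)^{|A|}$ and $k11^k\le K12^k$, we get
\begin{equation}\label{compare}
N_\gamma(f)\le[f]_\star\le N_{2\gamma+1}(f),\qquad[\Psi]_i^+\le K\omega.
\end{equation}
For $\alpha=(j,a)$, write $m_\alpha:=m_j(a)$ and $c_\alpha=m_\alpha(1+\eta_\alpha)$. In (\ref{rates}) with $U=\Psi$, expand the exponentials and the inverse of the denominator in power series. When $\omega$ is below a universal constant, (\ref{algebra})--(\ref{compare}) yield
\begin{equation}\label{eta}
[\eta_\alpha]\le K\omega,\qquad\sum_j\max_a\,[\eta_{j,a}]_i\le K\sum_j\max_a\,[\nabla_{j,a}\Psi]_i\le K\omega.
\end{equation}

\emph{Step 2: factoring out the free evolution.} For $s\in(0,\infty]$, let
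\[
h_s(x):=\prod_{j\in V}\left(1-e^{-s}+\frac{e^{-s}}{m_j(y_j)}{\bf 1}_{x_j=y_j}\right).
\]
This solves the non-interacting equation $\partial_sh_s=\sum_\alpha m_\alpha\nabla_\alpha h_s$. Given $\sigma\in(0,\infty]$ and a function $w_0$, define $w=w_t$ by
\[
P_t\left(h_\sigma e^{w_0}\right)=h_{\sigma+t}\,e^{w_t}.
\]
We use the time-dependent quantities
\[
\ell_\alpha(x):=\frac{h_{\sigma+t}(x^\alpha)}{h_{\sigma+t}(x)},\quad
\rho:=\frac1{1-e^{-\sigma-t}},\quad
\vartheta_j:=\Big(1+\frac{\rho-1}{m_j(y_j)}\Big)^{-1},\quad
\zeta:=\min\Big\{\rho,\frac{\rho-1}b\Big\}.
\]
With $\chi_j(x):={\bf 1}_{x_j\ne y_j}$, we have
\[
\ell_{j,y_j}=1+\frac{\rho-1}{m_j(y_j)}\chi_j,\qquad\ell_{j,a}=1-(1-\vartheta_j)(1-\chi_j)\quad(a\ne y_j).
\]
Both $\rho-1$ and $1-\vartheta_j$ are at most $\zeta$. Hence
\begin{equation}\label{ell}
\sum_am_j(a)[\ell_{j,a}-1]\le11\zeta,\qquad\sum_am_j(a)[\ell_{j,a}]\le12\rho,\qquad[\ell_{j,a}]_i=0\quad(i\ne j).
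\end{equation}
The evolution equation $\partial_tw=\sum_\alpha c_\alpha(\ell_\alpha e^{\nabla_\alpha w}-1)-\sum_\alpha m_\alpha(\ell_\alpha-1)$ can be written as
\begin{equation}\label{HJ}
\partial_tw=\sum_\alpha m_\alpha\ell_\alpha\nabla_\alpha w+R,\qquad R:=\sum_\alpha m_\alpha\eta_\alpha(\ell_\alpha-1)+\sum_\alpha m_\alpha\ell_\alpha Q_\alpha,
\end{equation}
where $Q_\alpha:=\eta_\alpha\nabla_\alpha w+(1+\eta_\alpha)(e^{\nabla_\alpha w}-1-\nabla_\alpha w)$. Put $W:=[w]_\star$. As long as $W\le1$, (\ref{algebra}), (\ref{gradnorm}) and (\ref{eta}) give
\[
[Q_\alpha]\le K(\omega+W)W,\qquad[Q_\alpha]_i\le KW[\eta_\alpha]_i+K(\omega+W)[\nabla_\alpha w]_i.
\]
We now apply the product rule (\ref{algebra}) to each term of $R$ and sum using (\ref{gradnorm}), (\ref{eta}) and (\ref{ell}). The seminorm $[\cdot]_i$ can fall on $\ell_{j,a}$ only when $j=i$, so we obtain
\begin{equation}\label{remainder}
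[R]_i\ \le\ K\omega\zeta+K\rho(\omega+W)\left(W+[w]_i^+\right).
\end{equation}

\emph{Step 3: damping.} For $j\in A$, let $\bar w^{A,j}(x):=\sum_am_j(a)w^A(x^{j,a})$. This function has type $A\setminus\{j\}$. It is bounded by $(1-b)\|w^A\|_\infty$, because the term $a=y_j$ vanishes. Checking the cases $x_j=y_j$ and $x_j\ne y_j$ separately, we find
\begin{equation}\label{damping}
\sum_am_j(a)\ell_{j,a}\nabla_{j,a}w^A=-\rho\,w^A+\vartheta_j\bar w^{A,j}+(1-\vartheta_j)\chi_j\bar w^{A,j}.
\end{equation}
The last two terms have types contained in $A$, and the norm $[\cdot]$ of their sum is at most $(1-b)\gamma^{|A|}\|w^A\|_\infty$. Summing over $A$ and $j\in A$ turns (\ref{HJ}) into
\[
\partial_tw^A=-\rho|A|w^A+(R+R')^A,\qquad\textrm{with }[R']_i\le(1-b)[w]_i^+.
\]
Since $\rho-1+b\ge b\rho$, the right derivative of $t\mapsto[w_t]_i$ is at most $-b\rho[w]_i^++[R]_i$. The right derivative of $W$ involves only those $i$ with $[w]_i=W$, and these satisfy $W\le[w]_i^+$. By (\ref{remainder}), there is thus a universal $K_0\ge1$ such that
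\begin{equation}\label{ODE}
\frac{\dd^+W}{\dd t}\ \le\ -\kappa\rho W+K_0\omega\zeta\qquad\textrm{whenever }K_0(\omega+W)\le\frac b2.
\end{equation}
Set $\varepsilon_0:=b/(8K_0)$ and require $\varepsilon_\star\le1/(16K_0^2)$. Then $K_0\omega\le\kappa\varepsilon_0$, and in particular $\omega\le\varepsilon_0\le1/8$. So (\ref{ODE}) applies whenever $W\le2\varepsilon_0$, and its right-hand side is at most $\kappa\rho(\varepsilon_0-W)$. Hence, if $W_0\le\varepsilon_0$, then $W_t\le\varepsilon_0$ and (\ref{ODE}) holds at all times.

\emph{Step 4: conclusion.} For (a), take $\gamma=2$, $\sigma=\infty$ and $w_0=\log F$. Then $h_\sigma=1$, $\rho=1$ and $\zeta=0$, and the claim follows from (\ref{compare}) and (\ref{ODE}).

For (b), take $\gamma=5$, $\sigma\in(0,\infty)$ and $w_0=0$. For $t\ge1$, both $\zeta$ and $[\log h_{\sigma+t}]_\star$ are at most $Ce^{-t}$. Integrating (\ref{ODE}) from time $1$ gives $N_5(\log P_th_\sigma)\le Ce^{-\kappa t}$, uniformly in $\sigma$. As $\sigma\to0$, the function $P_th_\sigma$ converges to a positive multiple of $p_t(\cdot,y)$. Since $N_5$ is continuous and vanishes on constants, (b) follows.
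\end{proof}

Apply (a) to $F=1+\varepsilon\phi$, where $L\phi=-\lambda\phi$ and $\varepsilon$ is small, and let $t\to\infty$. This gives the first inequality in
\begin{equation}\label{gap}
\kappa\le\lambda\le1.
\end{equation}
By (b), we may also fix $t_0\ge1$, depending only on $b$, such that
\begin{equation}\label{t0}
N_5(\log p_s(\cdot,y))\ \le\ \frac{\varepsilon_0}2e^{-\kappa(s-t_0)}\qquad\textrm{for all }s\ge t_0,\ y\in\dX.
\end{equation}

\subsection{Flat perturbations almost preserve the gap}

The next argument is a discrete version of the heat-flow transport of Kim and Milman \cite{KM}, which was applied to log-Lipschitz perturbations in \cite{FMS}. Their deterministic flow is replaced by a jump process with small rates.

\begin{proposition}\label{pr:stable}
Let $\mu=F\pi$ be a probability measure with $F>0$ and $N_5(\log F)\le\varepsilon\le\varepsilon_0$. Then, for all $g\colon\dX\to\dR$,
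\[
\lambda\Var_\mu(g)\ \le\ e^{C\varepsilon}\mu(\Gamma g).
\]
\end{proposition}

\begin{proof}
Let $F_s:=P_sF$, $\mu_s:=F_s\pi$, $u_s:=\log F_s$ and $\delta_s:=\varepsilon e^{-\kappa s}$. By Proposition \ref{pr:flat}(a), $N_2(u_s)\le\delta_s$. Consider the time-dependent generator
\[
G_sf:=\sum_\alpha r_\alpha\nabla_\alpha f,\qquad r_\alpha:=c_\alpha\left(e^{\nabla_\alpha u_s}-1\right)_+\in[0,2\delta_s].
\]
For any fixed $f$, reversibility gives
\begin{equation}\label{transport}
\frac{\dd}{\dd s}\mu_s(f)=-\frac12\sum_\alpha\pi(c_\alpha\nabla_\alpha F_s\nabla_\alpha f)=-\sum_\alpha\pi\left(c_\alpha(\nabla_\alpha F_s)_+\nabla_\alpha f\right)=-\mu_s(G_sf).
\end{equation}
Let $g_s$ solve $\partial_sg_s=G_sg_s$ with $g_0=g$. By (\ref{transport}), $\frac{\dd}{\dd s}\mu_s(\Gamma g_s)=\sum_{\alpha,\alpha'}\mu_s(I_{\alpha\alpha'})$, where
\[
I_{\alpha\alpha'}:=c_\alpha\,\nabla_\alpha g_s\,\nabla_\alpha(r_{\alpha'}\nabla_{\alpha'}g_s)-\frac12r_{\alpha'}\nabla_{\alpha'}\left(c_\alpha(\nabla_\alpha g_s)^2\right).
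\]
Let $i,j$ be the sites of $\alpha,\alpha'$, and put $z_i:=\sum_a\mu_s((\nabla_{i,a}g_s)^2)$. We claim that
\begin{equation}\label{pair}
\mu_s(I_{\alpha\alpha'})\le CM_{ij}(z_i+z_j),\qquad M_{ij}:=
\begin{cases}
D_{ij}(u_s)+\delta_sD_{ij}(\Psi)&\textrm{if }i\ne j,\\
\delta_s&\textrm{if }i=j.
\end{cases}
\end{equation}
If $i=j$, every term of $I_{\alpha\alpha'}(x)$ is the product of a bounded factor, a value of $r_{\alpha'}$, and two differences of values of $g_s$ on $\{x^{i,a}\colon a\in S\}$. This proves (\ref{pair}) in that case. If $i\ne j$, the two moves commute, and the rule $\nabla_\alpha(fh)(x)=f(x)\nabla_\alpha h(x)+h(x^\alpha)\nabla_\alpha f(x)$ gives
\begin{align*}
I_{\alpha\alpha'}(x)={}&-\frac12c_\alpha(x)r_{\alpha'}(x)\left(\nabla_\alpha\nabla_{\alpha'}g_s(x)\right)^2
+c_\alpha(x)\,\nabla_\alpha r_{\alpha'}(x)\,\nabla_\alpha g_s(x)\,\nabla_{\alpha'}g_s(x^\alpha)\\
&-\frac12r_{\alpha'}(x)\,\nabla_{\alpha'}c_\alpha(x)\,\big(\nabla_\alpha g_s(x^{\alpha'})\big)^2.
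\end{align*}
The first term is non-positive. By (\ref{ratebounds}), both $|\nabla_\alpha r_{\alpha'}|$ and $r_{\alpha'}|\nabla_{\alpha'}c_\alpha|$ are at most $CM_{ij}$. Moreover, the conditional probabilities of $\mu_s$ are at least $b/2$, so $\sum_x\mu_s(x)f(x^\alpha)\le\frac2b\mu_s(f)$ for all $f\ge0$. This proves (\ref{pair}).

By (\ref{derivatives}), the symmetric matrix $M$ has row sums at most $3\delta_s$. Summing (\ref{pair}) and using $c_\alpha\ge b/2$, we get $\frac{\dd}{\dd s}\mu_s(\Gamma g_s)\le C\delta_s\mu_s(\Gamma g_s)$. Therefore
\begin{equation}\label{energy}
\mu_s(\Gamma g_s)\le e^{C\varepsilon}\mu(\Gamma g)\qquad\textrm{for all }s\ge0.
\end{equation}
Next, (\ref{transport}) shows that $\mu_s(g_s)$ is constant and that
\[
\frac{\dd}{\dd s}\Var_{\mu_s}(g_s)=-\sum_\alpha\mu_s\left(r_\alpha(\nabla_\alpha g_s)^2\right)\ \ge\ -C\delta_s\mu_s(\Gamma g_s).
\]
Finally, the Poincar\'e inequality for $\pi$ gives $\lambda\Var_{\mu_s}(g_s)\le\frac{\max F_s}{\min F_s}\mu_s(\Gamma g_s)$, and $F_s\to1$ as $s\to\infty$. Integrating over $s\in[0,\infty)$ and using (\ref{energy}), we obtain
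\[
\Var_\mu(g)\le\left(\lambda^{-1}+C\varepsilon\right)e^{C\varepsilon}\mu(\Gamma g).
\]
The result follows because $\lambda\le1$.
\end{proof}

\subsection{Decorrelation along bridges}

For a move $\alpha$ and a vector $v\in\dR^{V\times S}$ with Euclidean norm $|v|$, define
\[
\xi^t_\alpha(x,y):=\frac{p_t(x^\alpha,y)}{p_t(x,y)}-1,\qquad\xi_v^t:=\sum_\alpha v_\alpha\xi^t_\alpha.
\]
The following estimate is where the crude rate $\kappa$ improves to $\lambda$.

\begin{proposition}\label{pr:mixed}
For all $t\ge2t_0$, $x\in\dX$ and $v\in\dR^{V\times S}$,
\[
\max\left|\nabla\xi_v^t(x,\cdot)\right|\ \le\ Ce^{-\lambda t}|v|.
\]
\end{proposition}

\begin{proof}
Fix $y\in\dX$ and a second vector $v'$. Let $(X_s)_{0\le s\le t}$ be the dynamics started at $x$ and conditioned on $X_t=y$, and set
\[
U:=\xi_v^{t_0}(x,X_{t_0}),\qquad U':=\xi^{t_0}_{v'}(y,X_{t-t_0}).
\]
The pair $(X_{t_0},X_{t-t_0})$ has law $P_{t_0}(x,z)P_{t-2t_0}(z,z')p_{t_0}(z',y)/p_t(x,y)$. The semi-group property and the symmetry of the heat kernel therefore give
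\begin{align}
\Cov(U,U')&=\sum_{\alpha,\alpha'}v_\alpha v'_{\alpha'}\left(\frac{p_t(x^\alpha,y^{\alpha'})}{p_t(x,y)}-\frac{p_t(x^\alpha,y)p_t(x,y^{\alpha'})}{p_t(x,y)^2}\right)\nonumber\\
&=\sum_{\alpha'}v'_{\alpha'}\,\frac{p_t(x,y^{\alpha'})}{p_t(x,y)}\left(\xi_v^t(x,y^{\alpha'})-\xi^t_v(x,y)\right).\label{cov}
\end{align}
By (\ref{derivatives}) and (\ref{t0}), the ratios $p_s(x,y^{\alpha'})/p_s(x,y)$ lie in $[1/2,2]$ for all $s\ge t_0$. As $v'$ is arbitrary, it is enough to prove that
\begin{equation}\label{goal}
|\Cov(U,U')|\le Ce^{-\lambda t}|v||v'|.
\end{equation}

We first bound the variances. For moves $\alpha,\alpha'$ at distinct sites $i,j$, and for $s\ge t_0$, put
\[
B^s_{\alpha\alpha'}(z):=\frac{p_s((x^\alpha)^{\alpha'},z)}{p_s(x,z)}-\frac{p_s(x^\alpha,z)p_s(x^{\alpha'},z)}{p_s(x,z)^2}.
\]
The ratio of these two terms is the exponential of $\nabla_\alpha\nabla_{\alpha'}\log p_s(\cdot,z)$ at $x$. Hence $|B^s_{\alpha\alpha'}(z)|\le CD_{ij}(\log p_s(\cdot,z))$. Since $\dE[p_{t_0}(x',X_{t_0})/p_{t_0}(x,X_{t_0})]=p_t(x',y)/p_t(x,y)$ for every $x'$, we have
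\[
\Cov\left(\xi^{t_0}_\alpha(x,X_{t_0}),\xi^{t_0}_{\alpha'}(x,X_{t_0})\right)=B^t_{\alpha\alpha'}(y)-\dE\left[B^{t_0}_{\alpha\alpha'}(X_{t_0})\right].
\]
For two moves at the same site, this covariance has absolute value at most $1$. By (\ref{derivatives}) and (\ref{t0}), the absolute row sums of the covariance matrix are thus at most $C$. The same argument applies to the time-reversed bridge, so
\begin{equation}\label{variances}
\Var(U)\le C|v|^2,\qquad\Var(U')\le C|v'|^2.
\end{equation}

We now differentiate a variance along the bridge, as \cite[Lemma 1]{PS} does for the unconditioned process. For $s\in[t_0,t-t_0]$, the law $\nu_s$ of $X_s$ has density $p_s(x,\cdot)p_{t-s}(\cdot,y)/p_t(x,y)$ with respect to $\pi$. By (\ref{t0}), Proposition \ref{pr:stable} applies to $\nu_s$ with
\[
\varepsilon(s):=\frac{\varepsilon_0}2\left(e^{-\kappa(s-t_0)}+e^{-\kappa(t-t_0-s)}\right).
\]
The bridge is a time-inhomogeneous Markov chain whose jump rates are
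\[
\widetilde c_\alpha(z):=c_\alpha(z)\frac{p_{t-s}(z^\alpha,y)}{p_{t-s}(z,y)}\ \ge\ e^{-\varepsilon(s)}c_\alpha(z).
\]
Let $g_s(z):=\dE[U'\,|\,X_s=z]$. Then $g_s(X_s)$ is a martingale, so
\[
\frac{\dd}{\dd s}\Var_{\nu_s}(g_s)=\sum_\alpha\nu_s\left(\widetilde c_\alpha(\nabla_\alpha g_s)^2\right)\ \ge\ 2e^{-\varepsilon(s)}\nu_s(\Gamma g_s)\ \ge\ \left(2\lambda-C\varepsilon(s)\right)\Var_{\nu_s}(g_s).
\]
The integral of $\varepsilon(s)$ over $[t_0,t-t_0]$ is at most $\varepsilon_0/\kappa$, whatever the value of $t$. Gr\"onwall's lemma and $\lambda\le1$ thus give
\[
\Var\left(\dE[U'\,|\,X_{t_0}]\right)\le Ce^{-2\lambda t}\Var(U').
\]
Since $U$ is a function of $X_{t_0}$, (\ref{goal}) follows from (\ref{variances}) and Cauchy--Schwarz.
\end{proof}

\subsection{From the heat kernel to hyper-contractivity}

We pass through a reverse log-Sobolev inequality, a familiar tool for diffusions with curvature bounded below \cite[Chapter 5]{BGL}. Fix $t\ge2t_0$ and $f>0$, and write $g:=P_tf$. For $x\in\dX$, let $\mu:=P_t(x,\cdot)$ and $\nu:=f\mu/g(x)$. The function $\xi_v^t(x,\cdot)$ has mean $0$ under $\mu$ and mean $\sum_\alpha v_\alpha\nabla_\alpha g(x)/g(x)$ under $\nu$. Lemma \ref{lm:lsi} applies to $\mu$ by (\ref{t0}). So (\ref{DV}), (\ref{herbst}) and Proposition \ref{pr:mixed} give
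\[
\sum_\alpha v_\alpha\frac{\nabla_\alpha g(x)}{g(x)}\ \le\ \dH(\nu\,|\,\mu)+Ce^{-2\lambda t}|v|^2.
\]
Moreover $g(x^\alpha)\ge g(x)/2$, so that $|\nabla\log g|\le2|\nabla g|/g$. Optimizing over $v$, we obtain the pointwise inequality
\begin{equation}\label{reverse}
|\nabla\log P_tf|^2\ \le\ Ce^{-2\lambda t}\left(\frac{P_t(f\log f)}{P_tf}-\log P_tf\right).
\end{equation}

Suppose first that $1<p<q\le2$. By Jensen's inequality under $\nu$, the bracket in (\ref{reverse}) is at most $\frac1{p-1}\log(P_t(f^p)/g^p)$. Normalize $f$ so that $\|g\|_q=1$, and let $\mathsf h:=\Ent_\pi(g^q)=q\,\pi(g^q\log g)$. Apply (\ref{LSI}) under $\pi$ to the function $q\log g$, and then (\ref{DV}) to the pair $(g^q\pi,\pi)$. For some $C_1\ge1$ depending only on $b$, this gives
\[
\mathsf h\ \le\ \frac{C_1e^{-2\lambda t}}{p-1}\,\pi\left(g^q\log\frac{P_t(f^p)}{g^p}\right)\ \le\ \frac{C_1e^{-2\lambda t}}{p-1}\left(\Big(1-\frac pq\Big)\mathsf h+p\log\|f\|_p\right).
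\]
If $C_1e^{-2\lambda t}(q-1)\le p-1$, the coefficient of $\mathsf h$ on the right is at most $1$. This forces $\|f\|_p\ge1=\|P_tf\|_q$. The inequality extends to all $f$ by continuity and $|P_tf|\le P_t|f|$. Using (\ref{gap}), we conclude that
\[
\tau(p,q)\ \le\ \frac1{2\lambda}\log\frac{q-1}{p-1}+\frac{\log C_1}{2\kappa}+2t_0.
\]

If $2\le p<q$, self-adjointness gives $\tau(p,q)=\tau(q',p')$ for the conjugate exponents, and $\frac{p'-1}{q'-1}=\frac{q-1}{p-1}$. If $p<2<q$, we use $\tau(p,q)\le\tau(p,2)+\tau(2,q)$. Together with the lower bound in (\ref{classical}), this proves Theorem \ref{th:main}.\qed

\begin{remark}[Curvature at large times]
Linearizing (\ref{reverse}) at $f=1$ and applying Proposition \ref{pr:stable} to $P_t(x,\cdot)$ gives $\Gamma P_tf\le Ce^{-2\lambda t}P_t\Gamma f$ for all $f$ and all $t\ge2t_0$. Under (\ref{HT}) and at such times, the relaxed Bakry--\'Emery estimate proposed in \cite[Remark 1]{PS} therefore holds with the best possible rate.
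\end{remark}

\section{Proof of the consequences}

\begin{proof}[Proof of Corollary \ref{co:entropy}]
The bound $\theta(t)\ge e^{-2\lambda t}$ follows by testing $\mu=(1+\varepsilon\phi)\pi$, with $L\phi=-\lambda\phi$ and $\varepsilon\to0$. Let $C_0$ be the constant in Theorem \ref{th:main}, and set $r:=e^{-2\lambda(t-C_0)_+}\le Ce^{-2\lambda t}$. Then $P_t$ is a contraction from $L^2$ to $L^{1+1/r}$, and from $L^{1+r}$ to $L^2$. By \cite{Salez}, the first property gives $\theta(t)\le2r$. Applying the second one to ${\bf 1}_x/\pi(x)$ gives
\[
\log\|p_t(x,\cdot)\|_2^2\ \le\ 2r\log\frac1{\pi(x)}\ \le\ 2rn\log\frac2b.
\]
The remaining claims follow from the inequalities of Jensen and Pinsker, and from (\ref{gap}).
\end{proof}

For Theorem \ref{th:cutoff}, we use an eigenfunction as a distinguishing statistic, as in Wilson's method \cite{Wilson}. No explicit eigenfunction is available, but the next lemma shows that all of them behave like sums of single-site functions. Its second estimate is related to the one-particle subspaces constructed on lattices by Minlos \cite{Minlos}.

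\begin{lemma}\label{lm:eigen}
Under (\ref{HT}), every solution of $L\phi=-\lambda\phi$ satisfies
\[
\max|\nabla\phi|\le C\|\phi\|_2,\qquad\sum_{i\in V}\max_a\|\nabla_{i,a}\phi\|_\infty\le30\|\phi\|_\infty.
\]
\end{lemma}

\begin{proof}
Let $\phi_1,\ldots,\phi_d$ be an orthonormal basis of the eigenspace, and write $v\cdot\nabla:=\sum_\alpha v_\alpha\nabla_\alpha$. By the spectral decomposition of $p_t$,
\[
e^{\lambda t}\xi_v^t(x,y)\ \xrightarrow[t\to\infty]{}\ \sum_{k=1}^d\left(v\cdot\nabla\phi_k(x)\right)\phi_k(y).
\]
Apply $v\cdot\nabla$ in the variable $y$ and evaluate at $y=x$. Proposition \ref{pr:mixed} then gives $\sum_k(v\cdot\nabla\phi_k(x))^2\le C|v|^2$ for all $v$, which implies the first estimate.

For the second one, we use the notation from the proof of Proposition \ref{pr:flat}, with $\gamma=5$, $\sigma=\infty$ and any $y$. By (\ref{damping}), the eigenvalue equation reads
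\[
\sum_A(|A|-\lambda)\phi^A=\sum_A\sum_{j\in A}\bar\phi^{A,j}+\sum_\alpha m_\alpha\eta_\alpha\nabla_\alpha\phi.
\]
Let $\Sigma_1$ and $\Sigma_2$ be the sums of $|A|5^{|A|}\|\phi^A\|_\infty$ over $|A|=1$ and over $|A|\ge2$, respectively. On both sides, keep only the components whose type has at least two elements, and take the norm $[\cdot]$. Using $\lambda\le1$, (\ref{gradnorm}) and (\ref{eta}), we get
\[
\frac{\Sigma_2}2\ \le\ \frac{\Sigma_2}5+K\omega(\Sigma_1+\Sigma_2).
\]
Our last requirement on $\varepsilon_\star$ is that $K\omega\le1/10$ here. Then $\Sigma_2\le\Sigma_1/2$. The functions $\phi^{\{i\}}$ depend on different spins and each vanishes somewhere, so their sum has oscillation at least $\Sigma_1/5$. The rest of $\phi$ has oscillation at most $\Sigma_2/25$. Hence $2\|\phi\|_\infty\ge\Sigma_1/10$. Since $\sum_i\max_a\|\nabla_{i,a}\phi\|_\infty\le\Sigma_1+\Sigma_2$, the second estimate follows.
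\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cutoff}]
With $\phi_1,\ldots,\phi_d$ as above, consider for each site $i$ the quantity
\[
\frac12\sum_{k=1}^d\sum_{a\in S}\pi\left(c_{i,a}(\nabla_{i,a}\phi_k)^2\right).
\]
It does not depend on the choice of the orthonormal basis. The symmetries of $\pi$ commute with $L$, so by transitivity it does not depend on $i$ either. Its sum over $i$ is $\lambda d$. For each $i$, there are therefore $z\in\dX$ and $a\in S$ such that $\sum_k(\nabla_{i,a}\phi_k(z))^2\ge2\lambda d/n$.

Now let $\phi:=\sum_kZ_k\phi_k$, where the $Z_k$ are independent standard Gaussians. Since $\dE|Z_1|\ge1/\sqrt2$, Lemma \ref{lm:eigen} gives
\[
30\,\dE\|\phi\|_\infty\ \ge\ \sum_{i\in V}\dE\max_a\|\nabla_{i,a}\phi\|_\infty\ \ge\ \sqrt{\lambda dn}\ \ge\ \sqrt{\lambda n}\ \dE\|\phi\|_2.
\]
Choosing a suitable realization and rescaling it, we obtain an eigenfunction $\phi$ with $\|\phi\|_2=1$ and a state $x$ such that
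\[
\phi(x)\ge c\sqrt n,\qquad\max|\nabla\phi|\le C.
\]

Let $\mu:=P_t(x,\cdot)$. Then $\pi(\phi)=0$, whereas $\mu(\phi)=e^{-\lambda t}\phi(x)\ge c\sqrt ne^{-\lambda t}$. By (\ref{DV}) and (\ref{herbst}), we have $s\mu(\phi)\le\dH(\mu\,|\,\pi)+Cs^2$ for all $s\in\dR$. Optimizing over $s$ proves the entropy bound.

When $t\ge t_0$, (\ref{herbst}) holds under both $\pi$ and $\mu$. By Chernoff's bound, the event $\{\phi\ge\mu(\phi)/2\}$ then has probability at most $\exp(-cne^{-2\lambda t})$ under $\pi$, and at least $1-\exp(-cne^{-2\lambda t})$ under $\mu$. This proves the total-variation bound for $t\ge t_0$. It extends to $t<t_0$, with a smaller $c$, because the distance is non-increasing in $t$. The statements about mixing times follow from these two bounds, Corollary \ref{co:entropy} and (\ref{gap}).
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AG} R. Ahlswede and P. G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.}, 4, 1976.

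\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and geometry of Markov diffusion operators}. Springer, 2014.

\bibitem{Beckner} W. Beckner. Inequalities in Fourier analysis. \emph{Ann. of Math.}, 102, 1975.

\bibitem{Bonami} A. Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier}, 20, 1970.

\bibitem{Cao} J. Cao, S. Fan, Y. Han, Y. Qiu and Z. Wang. Phase transition in optimal hypercontractivity. arXiv:2609.15553, 2026.

\bibitem{CMS} P. Caputo, F. M\"unch and J. Salez. Entropy and curvature: beyond the Peres--Tetali conjecture. arXiv:2401.17148, 2024.

\bibitem{CLV} Z. Chen, K. Liu and E. Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. arXiv:2011.02075, 2020.

\bibitem{DSC} P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.}, 6, 1996.

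\bibitem{EFHR} A. van Enter, R. Fern\'andez, F. den Hollander and F. Redig. Possible loss and recovery of Gibbsianness during the stochastic evolution of Gibbs measures. \emph{Comm. Math. Phys.}, 226, 2002.

\bibitem{FMS} M. Fathi, D. Mikulincer and Y. Shenfeld. Transportation onto log-Lipschitz perturbations. \emph{Calc. Var. Partial Differential Equations}, 63, 2024.

\bibitem{Gross} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97, 1975.

\bibitem{KM} Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.}, 354, 2012.

\bibitem{LS13} E. Lubetzky and A. Sly. Cutoff for the Ising model on the lattice. \emph{Invent. Math.}, 191, 2013.

\bibitem{LS14} E. Lubetzky and A. Sly. Cutoff for general spin systems with arbitrary boundary conditions. \emph{Comm. Pure Appl. Math.}, 67, 2014.

\bibitem{LS16} E. Lubetzky and A. Sly. Information percolation and cutoff for the stochastic Ising model. \emph{J. Amer. Math. Soc.}, 29, 2016.

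\bibitem{LS17} E. Lubetzky and A. Sly. Universality of cutoff for the Ising model. \emph{Ann. Probab.}, 45, 2017.

\bibitem{Marton} K. Marton. Logarithmic Sobolev inequalities in discrete product spaces. \emph{Combin. Probab. Comput.}, 28, 2019.

\bibitem{Minlos} R. A. Minlos. Invariant subspaces of the stochastic Ising high temperature dynamics. \emph{Markov Process. Related Fields}, 2, 1996.

\bibitem{Nelson} E. Nelson. The free Markoff field. \emph{J. Funct. Anal.}, 12, 1973.

\bibitem{PS} F. Pedrotti and J. Salez. The local product condition implies cutoff. arXiv:2607.05345, 2026.

\bibitem{Salez} J. Salez. Hyper-contractivity and entropy decay in discrete time. arXiv:2602.17305, 2026.

\bibitem{Sinulis} A. Sinulis. Mixing times of Glauber dynamics via entropy methods. arXiv:1804.04424, 2018.

\bibitem{SY} A. Sly and S. Yang. Information percolation and cutoff for Potts Glauber dynamics. arXiv:2608.26259, 2026.

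\bibitem{SZ} D. Stroock and B. Zegarli\'nski. The logarithmic Sobolev inequality for discrete spin systems on a lattice. \emph{Comm. Math. Phys.}, 149, 1992.

\bibitem{Wilson} D. B. Wilson. Mixing times of lozenge tiling and card shuffling Markov chains. \emph{Ann. Appl. Probab.}, 14, 2004.

\end{thebibliography}
\end{document}
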